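\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inp}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}

\title{A Square-Root Barrier for Online Integer Semidefinite Covering,\\ With and Without Advice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Covering semidefinite programs (SDPs) with $n$ variables can be solved online with the same $O(\log n)$ competitive ratio as covering linear programs, and they benefit from predictions in the same way. These guarantees concern fractional solutions. For linear programs, integrality costs only one more logarithmic factor, whatever the coefficients are.

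We show that for SDPs the cost of integrality is polynomial, and we determine its exponent. For every $\eps>0$, no randomized online algorithm for integer covering SDPs is $n^{1/2-\eps}$-competitive, while $O(\sqrt n\log n)$ is always achievable. The lower bound is unconditional. It holds with unit costs, polynomial dimension and condition number, and requests drawn independently from a known distribution. A variant gives $d^{1/2-\eps}$ for rank-one matrices of dimension $d$. We also determine the value of advice: with $n^\beta$ bits of perfect advice, the optimal exponent is $\min\{1/2,1-\beta\}$. Finally, we show that graph Laplacians escape the barrier, by giving a deterministic polylogarithmic-competitive algorithm for online spectral network design with polynomially bounded edge data.

The lower bound hides the optimal solution in a nonlinear product code, and uses expanders to express the decoder of this code as a linear span condition of polynomial size.
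\end{abstract}

\section{Introduction}

Many online algorithms are designed in two steps. The first maintains a fractional solution to a covering linear program (LP), and the second rounds it online. For LPs, both steps can be carried out in full generality. The fractional problem has competitive ratio $\Theta(\log n)$ \cite{BN09}. The integer problem loses one more logarithmic factor, for arbitrary coefficients and even with box constraints \cite{AAABN09,GN14}.

Elad, Kale, and Naor \cite{EKN16} extended the first step to covering SDPs. Grigorescu, Lin, Silwal, Song, and Zhou \cite{GLSSZ22} then gave one learning-augmented framework for both LPs and SDPs, which is constant-competitive with accurate advice and logarithmically competitive with arbitrary advice. These results suggest that online semidefinite covering is no harder than online linear covering.

The second step is much less understood, although it is needed whenever the matrices represent indivisible objects such as links, sensors, or measurements. An online randomized rounding procedure appears in \cite{EKN16}. However, any rounding of the natural relaxation must pay for the \emph{width}, that is, for how large one matrix is relative to the demand. For LPs this dependence is removed by truncating coefficients and adding knapsack-cover inequalities. It is natural to ask whether some analogue of these tools, or a modest amount of advice, gives a polylogarithmic ratio for integer covering SDPs. We prove that the answer is no.

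\paragraph{Preliminaries.}
We are given offline symmetric positive semidefinite (PSD) matrices $A_1,\dots,A_n\in\R^{d\times d}$, called \emph{items}, and costs $c\in\R^n_{>0}$. In round $i\in[m]$, a matrix $B^{(i)}\succeq B^{(i-1)}$ arrives, where $B^{(0)}=0$. The \emph{online integer covering SDP} problem is
\begin{equation}\label{eq:sdp}
\text{minimize } c^Tz \text{ over } z\in\mathbb Z^n_{\ge0}\text{ subject to }\sum_{j=1}^n z_jA_j\succeq B^{(i)} .
\end{equation}
The vector $z$ must be feasible after every round and may never decrease. We write $\opt$ for the \emph{integer} optimum of the last round. As in \cite{GLSSZ22}, the condition number $\kappa$ is the ratio of the largest to the smallest positive eigenvalue among all the $A_j$ and $B^{(i)}$.

\begin{definition}
A randomized online algorithm is $\rho$-competitive if $\E[c^Tz]\le\rho\,\opt$ on every fixed feasible input. It uses $\ell$ bits of advice if, before the first round, it receives a string of at most $\ell$ bits from an oracle that knows the entire input.
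\end{definition}

We place no restriction on running time unless one is stated.

\subsection{Our Contributions}

\paragraph{Online integer covering SDPs.}
Our main result determines the exponent of the competitive ratio.

\begin{theorem}[Informal]\label{thm:main-inf}
For every $\eps>0$, no randomized online algorithm for \eqref{eq:sdp} is $n^{1/2-\eps}$-competitive. This holds even when all costs are one, $d$, $m$ and $\kappa$ are at most $n^{O_\eps(1)}$, every $B^{(i)}$ is diagonal, and the requests are i.i.d.\ from a known distribution. On the other hand, there is an $O(\sqrt n\log n)$-competitive randomized algorithm for all instances.
\end{theorem}

The formal versions are Theorems~\ref{thm:lower} and~\ref{thm:upper}. The lower bound is the main contribution, and the upper bound uses standard ideas.

If the items are also diagonal, then \eqref{eq:sdp} is a covering integer program with at most $md$ rows, and \cite{GN14} gives the ratio $O(\log n\log(md))$. Theorem~\ref{thm:main-inf} is therefore an exponential separation between linear and semidefinite covering. It applies to every algorithm, so a stronger relaxation cannot circumvent it.

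The separation does not require items of high rank.

\begin{theorem}[Informal]\label{thm:rank-inf}
For every $\eps>0$, no randomized online algorithm is $d^{1/2-\eps}$-competitive on instances with $d^{O_\eps(1)}$ unit-cost items of rank one.
\end{theorem}

This remains true if the algorithm only has to keep each requested vector in the linear span of the vectors it has bought. For that problem the exponent $1/2$ is optimal (Corollary~\ref{cor:span}).

\paragraph{Adding advice.}
Theorem~\ref{thm:main-inf} rules out an integer version of the robustness guarantees of \cite{GLSSZ22}. It also shows that training a predictor on past inputs does not help, since the distribution is already known. We next quantify how much information about the actual future is needed.

\begin{theorem}[Informal]\label{thm:advice-inf}
For fixed $\beta\in[0,1)$, the optimal competitive ratio with $n^\beta$ bits of advice is $n^{\min\{1/2,\,1-\beta\}\pm o(1)}$.
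\end{theorem}

Thus the first $\sqrt n$ bits do not change the exponent, and a polylogarithmic ratio requires $n^{1-o(1)}$ bits. The two directions are Corollary~\ref{cor:advice} and Theorem~\ref{thm:upper}.

\paragraph{Online spectral network design.}
A central family of covering SDPs comes from graphs. The items are edges with costs and conductances, weighted terminal pairs arrive online, and the Laplacian of the purchased multigraph must dominate the Laplacian of the requests. This problem has unbounded width and contains online Steiner forest.

\begin{theorem}[Informal]\label{thm:graph-inf}
On graphs with $d$ vertices and with costs and conductances in $[1,W]$, online spectral network design has a deterministic polynomial-time $O(\log^4d\,\log^3(dW))$-competitive algorithm.
\end{theorem}

The formal version is Theorem~\ref{thm:graph}. Table~\ref{tab:summary} compares our bounds with earlier ones.

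\begin{table}[htb]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
Paper & Problem & Competitive ratio\\\hline
\cite{EKN16} & fractional SDP & $O(\log n)$\\
\cite{GLSSZ22} & fractional SDP, advice with confidence $\lambda$ & $O(\frac1{1-\lambda})$-consistent, $O(\log\frac{\kappa n}\lambda)$-robust\\
\cite{GN14} & integer, diagonal matrices & $O(\log n\log(md))$\\
\cite{DN26} & integer, diagonal, exponential dimension & $\widetilde\Omega(\sqrt n)$\\\hline
This work & integer SDP, polynomial dimension & $\Omega(n^{1/2-\eps})$ and $O(\sqrt n\log n)$\\
& integer SDP, rank one & $\Omega(d^{1/2-\eps})$\\
& integer SDP, $n^\beta$ advice bits & $n^{\min\{1/2,1-\beta\}\pm o(1)}$\\
& integer SDP, graph Laplacians & $O(\log^4d\,\log^3(dW))$\\\hline
\end{tabular}
\caption{Online covering with $n$ items, dimension $d$, and $m$ rounds.}\label{tab:summary}
\end{table}

\subsection{Overview of Our Techniques}

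\paragraph{Previous approaches.}
Doron-Arad and Naor \cite{DN26} prove an $\widetilde\Omega(\sqrt n)$ lower bound for online set cover with $n$ sets. By the upper bound of \cite{AAABN09}, any such instance has $\exp(n^{\Omega(1)})$ elements, so its SDP formulation has exponential dimension. To work in polynomial dimension, we must exploit the fact that one matrix inequality encodes many linear ones.

\paragraph{Hiding a codeword.}
Take a code with $T$ message symbols, length about $T$, and alphabet size about $T$. Create an item for each pair of a position and a symbol. Each request reveals one message symbol, and the optimum buys the codeword of the whole message. Suppose that satisfying a request requires owning much of a codeword consistent with it. Then an online algorithm pays about $T$ per request, and the ratio is about $T\approx\sqrt n$. The difficulty is to enforce this requirement by a small matrix inequality.

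\paragraph{Decoding by a span.}
We use a product of logarithmically many copies of a code of constant length. Each local decoding step becomes a \emph{gate vector}. It places the decoded symbol in the span once the encoded symbols are there. If all gate vectors were free, they would have many unintended linear dependencies, and the algorithm could use these to skip the decoding. We therefore make the algorithm pay for the gates as well. It can then afford only sparse combinations of gates in most places, and expansion of the local code prevents sparse combinations from cancelling. The local code is random and nonlinear, because a linear code of constant length has cancelling combinations of constant size.

\paragraph{Reaching the exponent $1/2$.}
Each level of the product loses a factor that does not depend on the length of the local code. A large constant length therefore makes the total loss $T^{O(\eps)}$. There are still far more than $T^2$ gates. We split each gate into shares and bundle the shares into about $T^2$ items of high rank.

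\paragraph{Handling Laplacians.}
For graphs, Bourgain's embedding shows that spectral domination can be certified by one path per request, at a polylogarithmic loss. We precompute a short menu of paths for each pair of vertices and choose from it online.

\subsection{Additional Background and Related Work}

\paragraph{Lower bounds.}
Besides \cite{DN26}, the closest work is that of Hoppenworth, Long, Mahabadi, and Tarnawski \cite{HLMT26}. They prove lower bounds for online directed Steiner network through an online Min-Rep instance with line and point labels, so their hard instance also has the structure of a code. To our knowledge, no bound near $\sqrt n$ was known for \eqref{eq:sdp} in polynomial dimension. Offline, the rank-one case contains the problem of finding a sparsest solution of a linear system, which is hard to approximate under complexity assumptions \cite{AK98}. Our bounds need no such assumption. Trade-offs between ratio $\rho$ and about $n/\rho$ advice bits are known for other online problems \cite{BFKM17}.

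\paragraph{Tools.}
Our instances are monotone span programs \cite{KW93} built from iterated codes \cite{Eli54}. The view of expanders as list-recoverable codes is developed in \cite{GUV09}. Lemma~\ref{lem:local} combines a closure argument familiar from proof complexity \cite{AR01} with the proof that expanders preserve the $\ell_1$ norm of sparse vectors \cite{BGIKS08}. Expanders and small almost-Euclidean subspaces were combined, for a different purpose, in \cite{GLR10}.

\paragraph{Network design.}
Online Steiner forest \cite{BC97} and online buy-at-bulk \cite{CEKP18} have polylogarithmic ratios. Lau and Zhou \cite{LZ20} round spectral constraints offline, with an additive loss proportional to $d$ times the largest cost. Our use of embeddings follows \cite{LLR95}. Lemma~\ref{lem:menu} is a variant of the oblivious hop-constrained paths of \cite{HHZ21}, and it uses their idea of mixing length and cost in one metric.

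\subsection{Organization}
Section~\ref{sec:lower} proves the lower bounds in Theorems~\ref{thm:main-inf}, \ref{thm:rank-inf} and~\ref{thm:advice-inf}. Section~\ref{sec:upper} gives the matching algorithms. Section~\ref{sec:graph} proves Theorem~\ref{thm:graph-inf}.

\section{Lower Bounds for Online Integer Covering SDPs}\label{sec:lower}

In this section we construct the hard instances. We use the following classical result.

\begin{lemma}[\cite{FLM77}]\label{lem:flm}
There is an absolute constant $C_0$ such that, whenever $w\ge C_0k$, some $k$-dimensional subspace $F\subseteq\R^w$ satisfies $\|f\|_1\ge\frac12\sqrt w\,\|f\|_2$ for all $f\in F$.
\end{lemma}

Fix $\eps\in(0,1)$ and define the constants
\[
\delta=\eps/5,\qquad \eta=1/256,\qquad D=\lceil\max\{C_0,\,2/(\eta\delta)\}\rceil,\qquad k=\lceil D^{1/\delta}\rceil,\qquad w=Dk .
\]
In particular, $\eta w\ge k$ and $w\ge16k$. Let $\gamma_1,\dots,\gamma_k\in\R^w$ be an orthonormal basis of the subspace in Lemma~\ref{lem:flm}. For a sufficiently large integer $h$ and any integer $r\ge1$, let
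\[
T=k^h,\qquad m=rT,\qquad s=8kT\eta^{-h},\qquad q=\lceil(3s)^{1/(1-\delta)}\rceil .
\]
The parameter $r$ counts disjoint copies and is needed only for the advice bound. Since $\eta^{-h}\le D^h\le T^\delta$, we have
\begin{equation}\label{eq:sizes}
w^h\le T^{1+\delta}\qquad\text{and}\qquad q=O_\eps(T^{1+3\delta}).
\end{equation}

\subsection{The Local Code}

We call the elements of $[q]^k$ \emph{words}. For a map $\phi:[q]^k\to[q]^w$ and a set $U$ of words, let
\[
\Gamma(U)=\{(a,\phi(u)_a): u\in U,\ a\in[w]\}.
\]

\begin{lemma}\label{lem:expander}
There is a map $\phi$ such that $|\Gamma(U)|\ge(1-\eta)w|U|$ whenever $|U|\le3s$.
\end{lemma}

\begin{proof}
Choose $\phi$ uniformly at random. Fix $U$ of size $t\le3s\le q^{1-\delta}$, and expose its $wt$ pairs one at a time. Each pair repeats an earlier one with conditional probability at most $q^{-\delta}$. The probability of more than $\eta wt$ repeats is thus at most $2^{wt}q^{-\delta\eta wt}\le(2^wq^{-2k})^t$. There are at most $q^{kt}$ choices of $U$, and $\sum_{t\ge1}(2^wq^{-k})^t<1$ for large $h$.
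\end{proof}

Fix such a map. The \emph{load} of a list $R\subseteq[q]$ is $\min\{1,|R|/s\}$. The next lemma says that lists of small average load account for only a few words. Any sparse combination that uses other words leaves mass outside the lists, even if some positions are ignored.

\begin{lemma}\label{lem:local}
Let $R_1,\dots,R_w\subseteq[q]$ have average load $\lambda\le\eta$. Then there is a set $U$ of at most $\lambda s/\eta$ words with the following property. For every $J\subseteq[w]$ with $|J|\le\eta w$, and all vectors $\mu_u\in\R^k$ indexed by words, of which at most $2s$ are nonzero,
\begin{equation}\label{eq:local}
\sum_{u\notin U}\|\mu_u\|_1\ \le\ \sum_{a\notin J}\ \sum_{y\notin R_a}\ \Bigl|\sum_{u:\,\phi(u)_a=y}\ \sum_{j=1}^k\mu_{u,j}\gamma_{j,a}\Bigr| .
\end{equation}
\end{lemma}

\begin{proof}
Call $a\in[w]$ \emph{full} if $|R_a|\ge s$. At most $\eta w$ indices are full. Let $Q$ be the set of pairs $(a,y)$ with $a$ not full and $y\in R_a$. Then $|Q|\le\lambda sw$.

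Start with $U=\emptyset$. While some word $u\notin U$ has at least $2\eta w$ of its pairs $(a,\phi(u)_a)$ in $Q\cup\Gamma(U)$, add it to $U$. At every stage,
\[
|\Gamma(U)|\le|Q|+(1-2\eta)w|U| .
\]
As long as $|U|\le s+1$, Lemma~\ref{lem:expander} then gives $|U|\le|Q|/(\eta w)\le\lambda s/\eta\le s$. Hence $|U|$ never reaches $s+1$, and the final set has the claimed size.

Now fix $J$ and $\mu$. List the words outside $U$ with $\mu_u\ne0$ as $u_1,u_2,\dots$, in non-increasing order of $N_i=\|\mu_{u_i}\|_2$. Let $f_i=\sum_j\mu_{u_i,j}\gamma_j$. Then $\|f_i\|_2=N_i$ and $\|f_i\|_1\ge\frac12\sqrt wN_i$.

Let $t_i$ be the number of pairs of $u_i$ that lie in $\Gamma(\{u_1,\dots,u_{i-1}\})$. By Lemma~\ref{lem:expander}, $t_1+\dots+t_i\le\eta wi$. By Cauchy--Schwarz, $\sqrt{t_1}+\dots+\sqrt{t_i}\le i\sqrt{\eta w}$. Since the $N_i$ are non-increasing, summation by parts gives
\[
\sum_i\sqrt{t_i}\,N_i\le\sqrt{\eta w}\sum_iN_i .
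\]

Call $(a,y)$ \emph{visible} if $a\notin J$, the index $a$ is not full, and $(a,y)\notin Q\cup\Gamma(U)$. Every visible pair occurs on the right side of \eqref{eq:local}, and no word of $U$ contributes to it. At most $4\eta w$ pairs of $u_i$ are not visible. On a visible pair, the absolute value of the sum is at least the sum of the absolute values of all contributions, minus twice those of all contributions but the first. Any $t$ coordinates of $f_i$ have $\ell_1$ norm at most $\sqrt tN_i$. The right side of \eqref{eq:local} is therefore at least
\[
\sum_i\Bigl(\tfrac12\sqrt w-\sqrt{4\eta w}-2\sqrt{t_i}\Bigr)N_i\ \ge\ \Bigl(\tfrac12-4\sqrt\eta\Bigr)\sqrt w\sum_iN_i\ =\ \frac{\sqrt w}4\sum_iN_i .
\]
Finally, $\frac14\sqrt wN_i\ge\sqrt kN_i\ge\|\mu_{u_i}\|_1$.
\end{proof}

\subsection{The Hard Instances}

\paragraph{Positions and blocks.}
For $0\le i\le h$, the \emph{positions} of level $i$ form the set
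\[
P_i=[r]\times[w]^i\times[k]^{h-i},
\]
and different levels are regarded as disjoint. The first coordinate names the \emph{copy}. The $m$ positions of $P_0$ are \emph{roots}, and those of $P_h$ are \emph{leaves}. Each copy has at most $2w^h$ positions.

A \emph{block} of level $i\in[h]$ is a pair $b=(\pi,\pi')$ with $\pi\in[r]\times[w]^{i-1}$ and $\pi'\in[k]^{h-i}$. Its inputs and outputs are
\[
\inp(b,j)=(\pi,j,\pi')\in P_{i-1}\quad(j\in[k]),\qquad \out(b,a)=(\pi,a,\pi')\in P_i\quad(a\in[w]).
\]
Every non-leaf is an input of exactly one block, and every non-root is an output of exactly one block.

\paragraph{Vectors.}
For each position $p$ and symbol $y\in[q]$, introduce a standard basis vector $e_{p,y}$. It is a \emph{leaf vector} if $p$ is a leaf. For each block $b$, word $u$, and $j\in[k]$, define the \emph{gate}
\[
g_{b,u,j}=e_{\inp(b,j),\,u_j}-\sum_{a=1}^w\gamma_{j,a}\,e_{\out(b,a),\,\phi(u)_a}.
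\]

\paragraph{Items.}
Each item has cost one and is specified by a set of vectors. We give two instances. For each, we say which items a block \emph{owns}, and which words a set $S$ of items \emph{opens} in a block.

\begin{enumerate}[label=(\alph*)]
\item For each gate $g$, introduce $w$ further basis vectors $e_{g,a}$, with $a$ taken modulo $w$. The \emph{shares} of $g$ are $\sigma_{g,a}=g/w+e_{g,a}-e_{g,a+1}$, and their sum is $g$. There is one item $(p,y)$ for each non-root $p=\out(b,a)$ and each $y\in[q]$, and $b$ owns it. This item contains the share $\sigma_{g,a}$ of every gate $g=g_{b,u,j}$ with $\phi(u)_a=y$. If $p$ is a leaf, it also contains $e_{p,y}$. The set $S$ opens $u$ in $b$ if it contains all $w$ items $(\out(b,a),\phi(u)_a)$.
\item Each gate and each leaf vector is an item by itself. A block owns its gates. The set $S$ opens $u$ in $b$ if it contains $g_{b,u,j}$ for some $j$.
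\end{enumerate}

In both instances, an item has at most one owner and contains at most one leaf vector. Moreover,
\begin{equation}\label{eq:open}
\text{if $S$ contains at most $2s$ items owned by $b$, then it opens at most $2s$ words in $b$.}
\end{equation}
This is immediate in (b). In (a), opening $2s+1$ words takes at least $(1-\eta)w(2s+1)>2s$ items, by Lemma~\ref{lem:expander}.

\paragraph{Matrices and requests.}
Let $d$ be the number of basis vectors, and let $N=2mTdw^2$. In each of $m$ rounds, a \emph{request} $(p,y)$ is drawn independently and uniformly from $P_0\times[q]$. Let $V_j$ be the set of vectors of item $j$, and let $Y_i$ be the set of requests in the first $i$ rounds. In instance (a), define
\[
A_j=I+Nmw(h+1)\sum_{x\in V_j}xx^T,\qquad B^{(i)}=I+N\sum_{(p,y)\in Y_i}e_{p,y}e_{p,y}^T\quad(i\ge1).
\]
In instance (b), use the same formulas without the identity terms.

\begin{theorem}\label{thm:lower}
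For every $\eps\in(0,1)$ there is a constant $C$ such that the following holds for all sufficiently large $h$ and all $r\ge1$. On either instance, every randomized online algorithm with at most $m/10$ bits of advice has expected cost at least $T^{1-\eps}\,\E[\opt]$. This remains true if the offline solution must lie in $\{0,1\}^n$. The instances have the following sizes.
\begin{enumerate}[label=(\alph*)]
\item $n\le rT^{2+\eps}$ and $d,\kappa\le m^C$.
\item $d\le rT^{2+\eps}$ and $n\le m^C$, and every $A_j$ has rank one.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:sizes}, the number of pairs $(p,y)$ is at most $2rw^hq\le rT^{2+\eps}$ for large $h$. There are at most $2rw^hq^k=m^{O_\eps(1)}$ gates. Every vector in an item has norm at most $2$, so in (a) all eigenvalues lie in $[1,m^{O_\eps(1)}]$. This proves the size bounds.

For the lower bound, we associate lists $R_p\subseteq[q]$ with every set $S$ of at most $mT$ items. They are defined from the leaves to the roots. For a leaf $p$, the list $R_p$ consists of the symbols $y$ such that $e_{p,y}$ belongs to an item of $S$. For a block $b$, let $\lambda_b$ be the average load of its output lists, and let $\nu_b$ be the number of items of $S$ that it owns.
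\begin{itemize}
\item If $\lambda_b>\eta$ or $\nu_b>s$, call $b$ \emph{saturated}, and give each of its inputs the list $[q]$.
\item Otherwise, let $U_b$ be the set that Lemma~\ref{lem:local} gives for the output lists, and put $R_{\inp(b,j)}=\{u_j:u\in U_b\}$.
\end{itemize}
A request $(p,y)$ is \emph{anticipated} by $S$ if $y\in R_p$. We prove four claims.

\begin{enumerate}[label=(\roman*)]
\item $\E[\opt]\le2rw^h\log_2(eT)$, using solutions in $\{0,1\}^n$.
\item $S$ anticipates at most a quarter of all possible requests.
\item Suppose that $S$ does not anticipate $(p_0,y_0)$, and that $S'\supseteq S$ satisfies $|S'\setminus S|<T$. Let $\mathcal V$ be the span of the leaf vectors in $S'$ and of all gates $g_{b,u,j}$ such that $S'$ opens $u$ in $b$. Then the $\ell_1$ distance from $e_{p_0,y_0}$ to $\mathcal V$ is at least $1$.
\item In the setting of (iii), if $(p_0,y_0)\in Y_i$, then no $z$ supported on $S'$ with $\|z\|_1\le mT$ is feasible in round $i$.
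\end{enumerate}

We first deduce the theorem. Fix the random bits of the algorithm and an advice string. Call a round \emph{lucky} if the set $S$ of items bought earlier has size at most $mT$ and anticipates the request. By (ii), each round is lucky with conditional probability at most $1/4$. By the Azuma--Hoeffding inequality, the probability of at least $m/2$ lucky rounds is at most $e^{-m/8}$.

By (iv), a feasible run of cost less than $mT/2$ buys at least $T$ new items in each round that is not lucky. Such a run has more than $m/2$ lucky rounds, so it occurs with probability at most $e^{-m/8}$. There are fewer than $2^{m/10+1}$ advice strings. By a union bound, with probability at least $1/2$ none of them gives such a run. The expected cost is therefore at least $mT/4=rT^2/4$. By (i) and \eqref{eq:sizes}, its ratio to $\E[\opt]$ is at least
\[
\frac{T^{1-\delta}}{8\log_2(eT)}\ge T^{1-\eps}.
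\]

\medskip\noindent\emph{Proof of (i).}
Consider any symbols $y_p$ at the roots of one copy. Extend them level by level: if the inputs of $b$ carry the word $u(b)$, its outputs receive $\phi(u(b))$. Let $\mathcal G$ consist of all gates $g_{b,u(b),j}$ and all leaf vectors $e_{p,y_p}$ of this copy.

For $v\in\R^d$, let $v^{(i)}$ list the coordinates $v_{p,y_p}$ at level $i$ of the copy. Let $t^{(i)}$ list the values $\langle v,g\rangle$ over the gates of $\mathcal G$ in blocks of level $i$. As the $\gamma_j$ are orthonormal, $\|v^{(i-1)}\|_2\le\|t^{(i)}\|_2+\|v^{(i)}\|_2$. Summing over $i$ and applying Cauchy--Schwarz gives
\begin{equation}\label{eq:complete}
\sum_{\text{roots }p\text{ of the copy}}e_{p,y_p}e_{p,y_p}^T\ \preceq\ (h+1)\sum_{x\in\mathcal G}xx^T .
\end{equation}
In (b), buy the items of $\mathcal G$. In (a), buy the items $(p,y_p)$ for the non-roots of the copy. These contain all leaf vectors of $\mathcal G$ and all shares of its gates, and $gg^T\preceq w\sum_a\sigma_{g,a}\sigma_{g,a}^T$. In either case we buy at most $2w^h$ items.

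Let $M$ be the largest number of requests received by one root of the copy. Then $M$ choices of root symbols include all requests to this copy. Over all copies, at most $m$ choices are used. We buy the union of the corresponding items, each once. Summing \eqref{eq:complete} over the choices shows that this is feasible, because of the factor $Nmw(h+1)$ in $A_j$. In (a), any one item also covers the identity term. Each of the $T$ roots of a copy receives a $\mathrm{Bin}(m,1/m)$ number of requests. Hence $2^{\E M}\le\E[2^M]\le T(1+1/m)^m\le eT$, which proves (i).

\medskip\noindent\emph{Proof of (ii).}
Whether or not $b$ is saturated, each of its input lists has load at most $\lambda_b/\eta+\nu_b/s$. Let $\bar\lambda_i$ be the average load on $P_i$. Every level has at least $m/k$ blocks, and $\sum_b\nu_b\le mT$. Therefore
\[
\bar\lambda_h\le\frac{mT}{s|P_h|}\le\frac Ts,\qquad \bar\lambda_{i-1}\le\frac{\bar\lambda_i}\eta+\frac{kT}s .
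\]
It follows that $\bar\lambda_0\le2kT\eta^{-h}/s=1/4$. Since $s\le q$, the fraction $|R_p|/q$ is at most the load of $R_p$. This proves (ii).

\medskip\noindent\emph{Proof of (iii).}
\emph{Mark} a leaf $p$ if an item of $S'\setminus S$ contains some $e_{p,y}$. Fewer than $T$ leaves are marked. Moving towards the roots, mark all inputs of a block if more than $\eta w$ of its outputs are marked.

Say that a leaf is \emph{below} $p\in P_i$ if it shares the first $i+1$ coordinates of $p$. Distinct outputs of a block have disjoint sets of leaves below them, and all these leaves are below each input of the block. By induction, a marked position of level $i$ has at least $(\eta w)^{h-i}\ge k^{h-i}$ marked leaves below it. So no root is marked.

Take any vector $x\in\mathcal V$, and write it with coefficients $\mu_{b,u,j}$ on the gates and $\theta_{p,y}$ on the leaf vectors. Define
\[
G_{p,y}=\begin{cases}\displaystyle\sum_{u:\,\phi(u)_a=y}\sum_j\mu_{b,u,j}\gamma_{j,a}&\text{if }p=\out(b,a),\\[2ex] \mathbf 1[(p,y)=(p_0,y_0)]&\text{if $p$ is a root,}\end{cases}
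\qquad
H_{p,y}=\begin{cases}\displaystyle\sum_{u:\,u_j=y}\mu_{b,u,j}&\text{if }p=\inp(b,j),\\[2ex] \theta_{p,y}&\text{if $p$ is a leaf.}\end{cases}
\]
The $(p,y)$ coordinate of $e_{p_0,y_0}-x$ is $G_{p,y}-H_{p,y}$. Let $G_i$ and $H_i$ be the sums of $|G_{p,y}|$ and of $|H_{p,y}|$, respectively, over all unmarked $p\in P_i$ and all $y\notin R_p$. Then $G_0=1$, because $p_0$ is unmarked and $y_0\notin R_{p_0}$. Also $H_h=0$, because at an unmarked leaf $S'$ has only the leaf vectors that $S$ has.

We claim that $H_{i-1}\le G_i$ for $i\in[h]$. Let $b$ be a block of level $i$. If $b$ is saturated or its inputs are marked, then its inputs contribute nothing to $H_{i-1}$. Otherwise they contribute at most $\sum_{u\notin U_b}\sum_j|\mu_{b,u,j}|$. In this case $S'$ contains at most $s+T\le2s$ items owned by $b$, so by \eqref{eq:open} at most $2s$ words have nonzero coefficients. The set $J$ of indices of marked outputs has size at most $\eta w$. Lemma~\ref{lem:local} now bounds the contribution of the inputs to $H_{i-1}$ by the contribution of the outputs to $G_i$. Summing over $b$ proves the claim. Consequently,
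\[
\|e_{p_0,y_0}-x\|_1\ \ge\ \sum_{i=0}^h(G_i-H_i)\ =\ G_0-H_h+\sum_{i=1}^h(G_i-H_{i-1})\ \ge\ 1 .
\]

\medskip\noindent\emph{Proof of (iv).}
By (iii) and the duality of $\ell_1$ and $\ell_\infty$, there is a vector $v\perp\mathcal V$, supported on the coordinates $(p,y)$, with $\|v\|_\infty\le1$ and $v_{p_0,y_0}=1$. In (b), it is orthogonal to all items of $S'$.

In (a), we still have to choose the coordinates $v_{g,a}$. If the word of the gate $g$ is open, then $\langle v,g\rangle=0$, and we leave them at zero. Otherwise some share $\sigma_{g,a_0}$ belongs to no item of $S'$. Set $v_{g,a_0+1}=0$, and go around the cycle setting $v_{g,a+1}=v_{g,a}+\langle v,g\rangle/w$ for every $a\ne a_0$. This makes $v$ orthogonal to all other shares of $g$. The new coordinates have absolute value at most $\|g\|_1\le1+\sqrt w\le w$.

In both instances, $v$ is now orthogonal to every vector in every item of $S'$. Hence
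\[
v^T\Bigl(\sum_jz_jA_j\Bigr)v\ \le\ \|z\|_1\|v\|_2^2\ \le\ mTdw^2\ <\ N\ \le\ v^TB^{(i)}v ,
\]
and $z$ is infeasible.
\end{proof}

\subsection{Applications}

Instance (b) with $r=1$ gives Theorem~\ref{thm:rank-inf}. The next corollary gives the lower bounds in Theorems~\ref{thm:main-inf} and~\ref{thm:advice-inf}.

\begin{corollary}\label{cor:advice}
Fix $\beta\in[0,1)$ and $\eps\in(0,1)$, and let $\tau=\min\{1/2,1-\beta\}$. For all large $n$, every randomized algorithm with $n^\beta$ bits of advice has competitive ratio at least $n^{\tau-2\eps}$ on unit-cost instances with $n$ items, $m\le n$, and $d,\kappa\le n^{O_\eps(1)}$.
\end{corollary}

\begin{proof}
Let $T$ be the largest power of $k$ that is at most $n^{\tau(1-\eps)}$, and let $r=\lfloor n/T^{2+\eps}\rfloor\ge1$. Use instance (a), padded with zero matrices. For large $n$,
\[
m=rT\ge\frac n{2T^{1+\eps}}\ge\tfrac12n^{1-\tau+\tau\eps^2}\ge10n^\beta .
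\]
By Theorem~\ref{thm:lower}, the ratio is at least $T^{1-\eps}=\Omega_\eps(n^{\tau(1-\eps)^2})$, which exceeds $n^{\tau-2\eps}$ for large $n$.
\end{proof}

\paragraph{Online spanning.}
In this problem, a dictionary of unit-cost vectors in $\R^d$ is given offline. Target vectors arrive online, and each must lie in the span of the vectors bought so far. When the dictionary and the targets have the form $e_u-e_v$, this is unit-cost online Steiner forest, which has an $O(\log d)$-competitive algorithm \cite{BC97}.

\begin{corollary}\label{cor:span}
Online spanning has a deterministic $2\sqrt d$-competitive algorithm. For every $\eps>0$, it has no randomized $d^{1/2-\eps}$-competitive algorithm, even for dictionaries of $d^{O_\eps(1)}$ vectors with $O_\eps(1)$ nonzero entries each.
\end{corollary}

\begin{proof}
For the lower bound, use instance (b) with $r=1$. Claim (iii) shows that the target is outside the span, so it can replace claim (iv) in the proof of Theorem~\ref{thm:lower}.

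For the upper bound, as long as the current optimum is at most $\sqrt d$, answer each unspanned target by buying a current optimal solution. These targets are linearly independent, so there are at most $\opt$ of them. Once the optimum exceeds $\sqrt d$, buy a basis of the dictionary. Each of the two stages costs at most $\sqrt d\,\opt$.
\end{proof}

\paragraph{Adding box constraints.}
If $z\in\{0,1\}^n$ is required, then the bound $d^{1/2-\eps}$ holds even at width one, meaning that $A_j\preceq B^{(1)}$ for all $j$. Take instance (b) and let $N'=\max_j\|A_j\|$. Add one item $N'I$, and add $N'I$ to each $B^{(i)}$ with $i\ge1$. The new item can be bought only once, so the other items must still satisfy the original constraints. The optimum grows by at most one.

\section{Algorithms for General Integer Covering SDPs}\label{sec:upper}

In this section we show that the exponents in Corollary~\ref{cor:advice} are optimal. We use the algorithm of \cite{EKN16}. It maintains a non-decreasing fractional solution of \eqref{eq:sdp} whose cost is $O(\log n)$ times the fractional optimum. Rounding this solution up adds at most the cost of its support, so it suffices to guess a cheap support.

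Fix $\rho\ge1$. The algorithm runs in phases. Each phase has an estimate $\alpha$ for $\opt$, initially $\min_jc_j$. An item is \emph{cheap} if its cost is at most $\rho\alpha/n$. A \emph{candidate} is a set of non-cheap items of total cost at most $\alpha$, so it has at most $n/\rho$ members. A candidate is \emph{alive} if the current fractional SDP, restricted to its members and the cheap items, has value at most $\alpha$. A candidate that dies stays dead for the rest of the phase.

At the start of a phase, we order the candidates uniformly at random. In each round we \emph{follow} the first candidate that is alive, by running the fractional algorithm on its restricted SDP. A fresh run starts whenever the candidate changes. If no candidate is alive, we double $\alpha$ and start a new phase. We output $z=\lceil x\rceil$, where $x$ is the coordinate-wise maximum over all runs.

\begin{theorem}\label{thm:upper}
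Problem \eqref{eq:sdp} has a randomized $O(\sqrt n\log n)$-competitive algorithm. For each $\rho\in[1,n]$, it also has an $O(\rho+\log n)$-competitive algorithm with $O((n/\rho)\log n)$ bits of advice.
\end{theorem}

\begin{proof}
If $\alpha\ge\opt$, the non-cheap items of an optimal solution form a candidate that never dies. So the estimates of all phases sum to $O(\opt)$. Within a phase, rounding up the cheap items costs at most $\rho\alpha$. Each candidate that we follow adds $O(\alpha\log n)$ for its fractional run and at most $\alpha$ for rounding up its members.

The times of death depend only on the input. The $i$-th candidate in the random order is followed only if it strictly outlives all earlier ones, which has probability at most $1/i$. There are at most $(n+1)^{n/\rho}$ candidates, so in expectation we follow at most $1+(n/\rho)\ln(n+1)$ of them. The ratio is $O(\rho+\log n+(n/\rho)\log^2n)$, and we take $\rho=\sqrt n\log n$.

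With advice, the oracle sets $\alpha=\opt$. It sends the number of cheap items, which identifies them, and a candidate that never dies. The algorithm follows only this candidate.
\end{proof}

\section{An Algorithm for Online Spectral Network Design}\label{sec:graph}

In this section we prove Theorem~\ref{thm:graph-inf}. We are given a connected graph on $d\ge2$ vertices. Write $\mathcal L_{uv}=(e_u-e_v)(e_u-e_v)^T$. Each edge $e=uv$ is an item with cost $c_e\in[1,W]$ and matrix $A_e=a_e\mathcal L_{uv}$, where $a_e\in[1,W]$ is its conductance. In round $i$, vertices $s_i\ne t_i$ arrive with an arbitrary weight $b_i>0$, and
\[
B^{(i)}=B^{(i-1)}+b_i\mathcal L_{s_it_i}.
\]
Let $\Lambda=\log_2(dW)$, and give each edge the \emph{length} $\ell_e=\sqrt{c_e/a_e}$. For a choice of $s_i$--$t_i$ paths $P_i$, define
\[
\Psi=c\Bigl(\bigcup_iP_i\Bigr)+\sum_ib_i\,\ell(P_i)^2 .
\]
We first reduce the SDP to choosing paths that make $\Psi$ small.

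\begin{lemma}\label{lem:paths}
Paths chosen online give an online integer solution of cost at most $\Psi$. Conversely, there is a subgraph $H$ with $c(H)\le\opt$ that contains $s_i$--$t_i$ paths $P_i^*$ with $\sum_ib_i\ell(P_i^*)^2=O(\log^2d)\,\opt$.
\end{lemma}

\begin{proof}
Let $x_e=\sum_{i:e\in P_i}b_i\ell(P_i)/(a_e\ell_e)$, which never decreases. For $f\in\R^d$, Cauchy--Schwarz gives
\[
(f_{s_i}-f_{t_i})^2\le\ell(P_i)\sum_{e=uv\in P_i}(f_u-f_v)^2/\ell_e .
\]
So $x$ is fractionally feasible. Its cost is $\sum_ib_i\ell(P_i)^2$, and rounding it up adds at most $c(\bigcup_iP_i)$.

For the converse, let $H$ be the support of an optimal solution $z^*$. Testing the constraint on indicator vectors of components shows that each requested pair lies in one component of $H$. Let $P_i^*$ be a shortest $s_i$--$t_i$ path in $H$ under $\ell$. By Bourgain's theorem \cite{Bou85}, every metric on at most $d$ points has a non-expanding embedding into Euclidean space that shrinks distances by at most a factor $O(\log d)$. Let $f$ be such an embedding on each component of $H$. Applying the constraint to each coordinate of $f$ gives
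\[
\sum_ib_i\|f(s_i)-f(t_i)\|^2\le\sum_{e=uv}z_e^*a_e\|f(u)-f(v)\|^2\le\sum_ez_e^*a_e\ell_e^2=\opt .\qedhere
\]
\end{proof}

Next we fix one path for each pair of vertices and each length scale, before any request arrives.

\begin{lemma}\label{lem:menu}
For $L>0$, one can compute in polynomial time a path $P_L(s,t)$ for every pair $s\ne t$ at $\ell$-distance at most $L$, with the following properties. Each path has length $O(L\Lambda\log d)$. For every subgraph $H$, the union of $P_L(s,t)$ over all pairs at $\ell$-distance at most $L$ in $H$ costs $O(\Lambda\log^3d)\,c(H)$.
\end{lemma}

\begin{proof}
For an integer $j$, let $\mathrm{dist}_j$ be the shortest-path metric for the edge weights $\ell_e/L+c_e/2^j$. It is non-increasing in $j$. By \cite{AP90}, for some $2\le\Delta=O(\log d)$, one can compute in polynomial time a family of \emph{clusters} of level $j$ with three properties: each cluster has $\mathrm{dist}_j$-diameter at most $\Delta$, each vertex lies in at most $\Delta$ clusters, and the ball of radius $4$ around each vertex $v$ lies in some cluster $X_j(v)$. Fix a center in each cluster. We use $O(\Lambda)$ levels $j_0,\dots,j_1$, where $2^{-j_0}>\Delta$ and $2^{j_1}\ge dW$. At level $j_0$, all clusters are singletons.

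For intersecting clusters $X$ and $Y$ of levels $j$ and $j+1$, fix a $\mathrm{dist}_{j+1}$-shortest path between their centers, and call it their \emph{link}. It has weight at most $2\Delta$. Hence its length is at most $2\Delta L$ and its cost is at most $2^{j+2}\Delta$.

Given $s$ and $t$, let $j^*$ be the least level with $\mathrm{dist}_{j^*}(s,t)\le2$. Then $j_0<j^*\le j_1$. Consider the sequence
\[
X_{j_0}(s),\dots,X_{j^*}(s),\ X_{j^*-1}(t),\dots,X_{j_0}(t).
\]
Two consecutive clusters, of levels $j$ and $j+1$, both contain the $\mathrm{dist}_j$-ball of radius $2$ around the same endpoint, $s$ or $t$. For the middle pair this follows from $\mathrm{dist}_{j^*}(s,t)\le2$. We obtain $P_L(s,t)$ by concatenating the links and deleting cycles. The length bound follows.

Now let $Q$ be an $s$--$t$ path in $H$ of length at most $L$. Let $X,Y$ be consecutive clusters in the sequence, of levels $j$ and $j+1$. Since $j<j^*$, we have $c(Q)>2^j$. Walk along $Q$ from the relevant endpoint until the accumulated cost first exceeds $2^j$. Every traversed edge starts within $\mathrm{dist}_j$-distance $2$ of that endpoint. So the edges of $H$ that touch $X\cap Y$ cost more than $2^j$ in total. An edge touches $X\cap Y$ for at most $2\Delta^2$ pairs $(X,Y)$ of these levels. Therefore at most $2\Delta^2c(H)/2^j$ such links are used, at total cost at most $8\Delta^3c(H)$. Summing over $j$ finishes the proof.
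\end{proof}

The algorithm computes these paths for the $O(\Lambda)$ powers of two $L$ in $[W^{-1/2},\,2dW^{1/2}]$. Request $i$ has one \emph{option} for each $L$ such that $P_L(s_i,t_i)$ is defined. The option is a set of priced \emph{resources}. It contains the edges of this path, at prices $c_e$, and a private resource of price $b_i\ell(P_L(s_i,t_i))^2$.

Payments towards a resource are kept from round to round. While no option of the current request is fully paid, the algorithm selects one resource that is not fully paid from each option. It pays towards each selected resource at unit rate until one of them is fully paid, and then selects again. When some option is fully paid, its path becomes $P_i$, and $z$ is updated as in Lemma~\ref{lem:paths}.

\begin{theorem}\label{thm:graph}
The algorithm is deterministic, runs in polynomial time, and maintains a feasible integer solution of cost $O(\Lambda^3\log^4d)\,\opt$.
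\end{theorem}

\begin{proof}
Every payment step completes a resource, so each round takes polynomial time. By Lemma~\ref{lem:paths}, the solution is feasible and its cost is at most the total payment.

Take $H$ and $P_i^*$ from Lemma~\ref{lem:paths}. The \emph{reference option} of request $i$ is the one with $\ell(P_i^*)\le L<2\ell(P_i^*)$. Apply Lemma~\ref{lem:menu} to each of the $O(\Lambda)$ scales. The union of the reference options then has total price at most
\[
O(\Lambda^2\log^3d)\,c(H)+O(\Lambda^2\log^2d)\sum_ib_i\ell(P_i^*)^2=O(\Lambda^2\log^4d)\,\opt .
\]
Whenever the algorithm pays, its total rate is $O(\Lambda)$, and some resource in this union receives payment at rate one. No resource receives more than its price. The total payment is therefore $O(\Lambda^3\log^4d)\,\opt$.
\end{proof}

\section{Conclusion}

Linear and semidefinite covering have the same fractional competitive ratio, but their integer ratios are exponentially far apart. Closing this gap in general takes advice of almost linear length, while for graph Laplacians no advice is needed. Three questions remain open.

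First, our polynomial bounds on the instance size have exponents that grow quickly as $\eps$ decreases. Is the ratio $n^{1/2-o(1)}$ already for $n$ matrices of rank one?

Second, our hard vectors have a constant number of nonzero entries, yet differences of two basis vectors are easy. Which classes of matroids admit polylogarithmic-competitive online spanning?

Third, Theorem~\ref{thm:graph} requires the requests to be Laplacians. Does a polylogarithmic ratio hold when the items are edges and the matrices $B^{(i)}$ are arbitrary?

\begin{thebibliography}{AAABN09}\small

\bibitem[AAABN09]{AAABN09} N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, and J. Naor. The online set cover problem. \emph{SIAM J. Comput.}, 39(2), 2009.

\bibitem[AK98]{AK98} E. Amaldi and V. Kann. On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems. \emph{Theoret. Comput. Sci.}, 209, 1998.

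\bibitem[AP90]{AP90} B. Awerbuch and D. Peleg. Sparse partitions. In \emph{FOCS}, 1990.

\bibitem[AR01]{AR01} M. Alekhnovich and A. Razborov. Lower bounds for polynomial calculus: non-binomial case. In \emph{FOCS}, 2001.

\bibitem[BC97]{BC97} P. Berman and C. Coulston. On-line algorithms for Steiner tree problems. In \emph{STOC}, 1997.

\bibitem[BFKM17]{BFKM17} J. Boyar, L. Favrholdt, C. Kudahl, and J. Mikkelsen. The advice complexity of a class of hard online problems. \emph{Theory Comput. Syst.}, 61, 2017.

\bibitem[BGIKS08]{BGIKS08} R. Berinde, A. Gilbert, P. Indyk, H. Karloff, and M. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. In \emph{Allerton}, 2008.

\bibitem[BN09]{BN09} N. Buchbinder and J. Naor. Online primal-dual algorithms for covering and packing. \emph{Math. Oper. Res.}, 34(2), 2009.

\bibitem[Bou85]{Bou85} J. Bourgain. On Lipschitz embedding of finite metric spaces in Hilbert space. \emph{Israel J. Math.}, 52, 1985.

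\bibitem[CEKP18]{CEKP18} D. Chakrabarty, A. Ene, R. Krishnaswamy, and D. Panigrahi. Online buy-at-bulk network design. \emph{SIAM J. Comput.}, 47(4), 2018.

\bibitem[DN26]{DN26} I. Doron-Arad and J. Naor. A tight $\widetilde\Omega(\sqrt m)$ information-theoretic lower bound for randomized online set cover. arXiv:2609.12183, 2026.

\bibitem[EKN16]{EKN16} N. Elad, S. Kale, and J. Naor. Online semidefinite programming. In \emph{ICALP}, 2016.

\bibitem[Eli54]{Eli54} P. Elias. Error-free coding. \emph{IRE Trans. Inform. Theory}, 4, 1954.

\bibitem[FLM77]{FLM77} T. Figiel, J. Lindenstrauss, and V. Milman. The dimension of almost spherical sections of convex bodies. \emph{Acta Math.}, 139, 1977.

\bibitem[GLR10]{GLR10} V. Guruswami, J. Lee, and A. Razborov. Almost Euclidean subspaces of $\ell_1^N$ via expander codes. \emph{Combinatorica}, 30, 2010.

\bibitem[GLSSZ22]{GLSSZ22} E. Grigorescu, Y.-S. Lin, S. Silwal, M. Song, and S. Zhou. Learning-augmented algorithms for online linear and semidefinite programming. In \emph{NeurIPS}, 2022. arXiv:2209.10614.

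\bibitem[GN14]{GN14} A. Gupta and V. Nagarajan. Approximating sparse covering integer programs online. \emph{Math. Oper. Res.}, 39(4), 2014.

\bibitem[GUV09]{GUV09} V. Guruswami, C. Umans, and S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh--Vardy codes. \emph{J. ACM}, 56(4), 2009.

\bibitem[HHZ21]{HHZ21} B. Haeupler, D. E. Hershkowitz, and G. Zuzic. Tree embeddings for hop-constrained network design. In \emph{STOC}, 2021.

\bibitem[HLMT26]{HLMT26} G. Hoppenworth, Y. Long, S. Mahabadi, and J. Tarnawski. Hardness of online directed Steiner network. arXiv:2609.22605, 2026.

\bibitem[KW93]{KW93} M. Karchmer and A. Wigderson. On span programs. In \emph{Structure in Complexity Theory}, 1993.

\bibitem[LLR95]{LLR95} N. Linial, E. London, and Y. Rabinovich. The geometry of graphs and some of its algorithmic applications. \emph{Combinatorica}, 15, 1995.

\bibitem[LZ20]{LZ20} L. C. Lau and H. Zhou. A spectral approach to network design. In \emph{STOC}, 2020.

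\end{thebibliography}
\end{document}
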